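\documentclass[12pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,left=3cm,right=2.8cm,top=3.1cm,bottom=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\HH}{\mathcal H}
\newcommand{\oo}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\per}{Per}

\begin{document}

\title[Gaussian isoperimetry with a concave weight]{The Gaussian isoperimetric inequality with a concave weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu$ be a probability measure on a convex domain which is more log-concave than the standard Gaussian, and let $g$ be a positive concave function with $\int g\dd\mu=1$. We prove that the $g\mu$-perimeter of a set $A$ is at least $I(a)+I'(a)(b-a)$, where $I$ is the Gaussian isoperimetric profile, $a=\mu(A)\in(0,1)$ and $b=\int_Ag\dd\mu$. This improves the Bakry--Ledoux bound $I(b)$ whenever $a\ne b$, and is the isoperimetric counterpart of a weighted Brascamp--Lieb inequality of Cordero-Erausquin, Livshyts and Rotem. More generally, for fixed $a$, a lower bound that is affine in $b$ only has to be tested on truncated one-dimensional Gaussians with a linear weight. We deduce the best bound for the weighted perimeter in terms of the unweighted volume, and a monotonicity property of the isoperimetric deficit. We also prove a log-Sobolev inequality with a concave weight for all $C^1$ convex potentials.
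\end{abstract}
\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $K\subseteq\RR^n$ be open and convex, and let $\mu$ be a probability measure on $K$ with density $e^{-V}$, where $V$ is smooth and $\nabla^2V\succ0$. The Brascamp--Lieb inequality \cite{BL} bounds the variance of a function $f$ by the integral of $\langle(\nabla^2V)^{-1}\nabla f,\nabla f\rangle$. Cordero-Erausquin, Livshyts and Rotem \cite[Theorem 1.5]{CLR} recently found that a \emph{concave weight}, by which we mean a concave function $g:K\to(0,\infty)$, can be inserted on both sides while the centering is left as it is:
\begin{equation}\label{eq:CLR}
\int f\dd\mu=0\quad\Longrightarrow\quad
\int gf^2\dd\mu\le\int g\left\langle(\nabla^2V)^{-1}\nabla f,\nabla f\right\rangle\dd\mu .
\end{equation}
The Brascamp--Lieb inequality for the measure $g\mu$ would only control the smaller quantity $\min_t\int g(f-t)^2\dd\mu$. The proof of \eqref{eq:CLR} rests on a cancellation in a weighted Bochner formula, and is tied to the quadratic nature of the inequality.

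Call $\mu$ \emph{strongly log-concave} if $V-|x|^2/2$ is convex; no smoothness is required. For such measures the Poincar\'e inequality is the weakest member of a hierarchy. Above it lies the log-Sobolev inequality, and above that the isoperimetric inequality
\begin{equation}\label{eq:BaL}
\per_\mu(A)\ge I(\mu(A)),\qquad I=\varphi\circ\Phi^{-1}.
\end{equation}
Here $\varphi$ and $\Phi$ are the standard normal density and distribution function, and the perimeter is taken inside $K$. Inequality \eqref{eq:BaL} is due to Borell \cite{Bor} and Sudakov--Tsirelson \cite{ST} for the Gaussian measure, and to Bakry and Ledoux \cite{BaL} in general.

We ask how far up this hierarchy the phenomenon \eqref{eq:CLR} extends. Can one put a concave weight on the perimeter, and still evaluate the Gaussian profile at the \emph{unweighted} volume? Our main result says that one can.

\begin{theorem}\label{thm:main}
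Let $\mu$ be a strongly log-concave probability measure on an open convex set $K\subseteq\RR^n$, and let $g$ be a concave weight on $K$. Then every Borel set $A\subseteq K$ with $a=\mu(A)\in(0,1)$ satisfies
\begin{equation}\label{eq:main}
\per_{g\mu}(A)\ge\int g\,\bigl[I(a)+I'(a)(\oo_A-a)\bigr]\dd\mu .
\end{equation}
\end{theorem}

Normalize $\int g\dd\mu=1$ and put $b=\int_Ag\dd\mu$. Since $g\mu$ is strongly log-concave, \eqref{eq:BaL} gives $\per_{g\mu}(A)\ge I(b)$. Theorem \ref{thm:main} replaces the strictly concave function $I$ by its tangent line at $a$:
\begin{equation}\label{eq:tangent}
\per_{g\mu}(A)\ge I(a)+I'(a)(b-a).
\end{equation}
For instance, a set which bisects $\mu$ has $g\mu$-perimeter at least $1/\sqrt{2\pi}$ for all normalized concave weights at once, although it need not bisect $g\mu$. Non-constant concave weights exist exactly when $K\ne\RR^n$, the distance to $\partial K$ being a basic example.

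Equality holds in \eqref{eq:main} if $\mu$ is the product of a standard Gaussian in $x_1$ with a measure in the other variables, $g$ does not depend on $x_1$, and $A=\{x_1>s\}$. Moreover, no positive multiple of any power of $|b-a|$ can be added to the right-hand side of \eqref{eq:tangent}; see Remark \ref{rem:sharp}.

In Section \ref{sec:reduction} we identify all inequalities of this shape. Write $\Psi=1-\Phi$, and let $\gamma_\ell$ be the standard Gaussian measure conditioned on $(\ell,\infty)$. By a \emph{model} we mean a triple
\[
\mu=\gamma_\ell,\qquad g(x)=x-\ell,\qquad A=(s,\infty)\ \text{ or }\ A=(\ell,s),
\]
where $-\infty<\ell<s<\infty$.

\begin{theorem}\label{thm:reduction}
Fix $a\in(0,1)$ and $p,q\in\RR$. Suppose that
\begin{equation}\label{eq:pq}
\per_{g\mu}(A)\ge p\int_Ag\dd\mu+q\int_{K\setminus A}g\dd\mu
\end{equation}
holds for all models with $\mu(A)=a$. Then it holds in every dimension, for every strongly log-concave probability measure $\mu$ on an open convex set $K$, every concave weight $g$, and every Borel set $A$ with $\mu(A)=a$.
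\end{theorem}

In Section \ref{sec:main} we verify \eqref{eq:main} on the models, which proves Theorem \ref{thm:main}. The case $p=q$ of Theorem \ref{thm:reduction} answers the isoperimetric question in which only the unweighted volume is prescribed. Geometrically, this is the isoperimetric problem for $\mu$ in the conformal metrics $|\mathrm dx|/g$.

\begin{corollary}\label{cor:profile}
Let $\mathcal J(a)$ be the infimum of $\per_{g\mu}(A)$ over all $n,K,\mu,g,A$ as in Theorem \ref{thm:main} with $\int g\dd\mu=1$ and $\mu(A)=a$. Then
\[
\mathcal J(a)=\inf\left\{\frac{(s-\ell)\varphi(s)}{\varphi(\ell)-\ell\Psi(\ell)}\ :\ \frac{\Psi(s)}{\Psi(\ell)}\in\{a,1-a\}\right\}.
\]
Furthermore, $\mathcal J(1/2)=1/\sqrt{2\pi}$, and $\mathcal J(a)\sim a/\sqrt{2\log(1/a)}$ as $a\to0$.
\end{corollary}

For comparison, $b$ can be of order $a^2$, as in the model with $\ell=0$ and $A=(0,s)$. The bound $I(b)$ is then only of order $a^2\sqrt{\log(1/a)}$.

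Section \ref{sec:consequences} contains three further consequences of Theorem \ref{thm:main}. The first is a weighted form of Bobkov's functional inequality \cite{Bob97}.

\begin{corollary}\label{cor:bobkov}
Let $\mu$ and $g$ be as in Theorem \ref{thm:main}. For every locally Lipschitz $f:K\to[0,1]$ with $a=\int f\dd\mu\in(0,1)$,
\[
\int g\sqrt{I(f)^2+|\nabla f|^2}\dd\mu\ge\int g\,\bigl[I(a)+I'(a)(f-a)\bigr]\dd\mu .
\]
\end{corollary}

The second explains what the unweighted normalization means. For a finite measure $\nu$ on $K$, define the isoperimetric deficit
\[
\delta_\nu(A)=\per_\nu(A)-\nu(K)\,I\!\left(\frac{\nu(A)}{\nu(K)}\right).
\]
The difference of the two sides of \eqref{eq:main} is the derivative of $\delta_\mu(A)$ in the direction $g\mu$. Integrating it gives the following monotonicity.

\begin{corollary}\label{cor:deficit}
Let $\mu$ and $A$ be as in Theorem \ref{thm:main}, and let $\nu=h\mu$, where $h:K\to[1,\infty)$ is log-concave. Then $\delta_\nu(A)\ge\delta_\mu(A)$.
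\end{corollary}

The third consequence involves no weight. Inequality \eqref{eq:BaL} compares the total masses of the boundary measure $\sigma=e^{-V}\HH^{n-1}|_{K\cap\partial^*A}$, where $\partial^*A$ is the reduced boundary, and of the positive measure
\[
\tau=\bigl[I(a)+I'(a)(\oo_A-a)\bigr]\mu .
\]
In fact a martingale can spread $\sigma$ inside $\overline K$ so as to cover $\tau$.

\begin{corollary}\label{cor:martingale}
Let $\mu$ and $A$ be as in Theorem \ref{thm:main}, with $K$ bounded and $\per_\mu(A)<\infty$. There is a Markov kernel $(k_x)$ on $\overline K$ such that $k_x$ has barycenter $x$ for $\sigma$-almost every $x$, and $\int k_x\dd\sigma(x)\ge\tau$.
\end{corollary}

In Section \ref{sec:lsi} we turn to entropy, where uniform convexity is not needed. For a $C^1$ convex function $V$ on $K$, set
\[
C_V(x,\xi)=\sup_{y\in K}\Bigl\{\langle\xi,x-y\rangle-\bigl[V(y)-V(x)-\langle\nabla V(x),y-x\rangle\bigr]\Bigr\}\in[0,\infty].
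\]

\begin{theorem}\label{thm:lsi}
Let $\mu$ be a probability measure with density $e^{-V}$ on an open convex set $K$, where $V$ is $C^1$ and convex, and let $g$ be a concave weight. Then every $C^1$ function $f:K\to(0,\infty)$ with $\int f\dd\mu=1$ satisfies
\[
\int g\,(f\log f-f+1)\dd\mu\le\int gf\,C_V\!\left(x,\frac{\nabla f}{f}\right)\dd\mu .
\]
In particular, if $\mu$ is strongly log-concave, then
\begin{equation}\label{eq:lsi}
\int g\,(f\log f-f+1)\dd\mu\le\frac12\int g\,\frac{|\nabla f|^2}{f}\dd\mu .
\end{equation}
\end{theorem}

For $g\equiv1$ this is the modified log-Sobolev inequality of Gentil \cite{Gen}, which builds on \cite{BoL}. After an integration by parts, that case takes the form given in \cite[Theorem 1.2]{CLR}. On the other hand, expanding Theorem \ref{thm:lsi} to second order at $f\equiv1$ gives \eqref{eq:CLR}, when $K$ is bounded and the data are smooth and non-degenerate up to the boundary.

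Finally, Section \ref{sec:concavity} examines the hypothesis on $g$. By \cite[Remark 5.2]{CLR}, the quadratic inequality only needs a lower bound on the single matrix $\nabla^2V-\nabla^2g/g$. We show that such a bound is not enough for \eqref{eq:main} or \eqref{eq:lsi}.

Let us mention the closest earlier work besides \cite{CLR}. Sharp inequalities for weights with concavity properties are proved in \cite{CRS} for isoperimetry in cones, and in \cite{LLR} for log-Sobolev inequalities with Gaussian factors. There the same weight appears in every term, as it does in the bound $I(b)$. Isoperimetric estimates involving the average of a weight occur in the analysis of the hit-and-run walk, starting with Lov\'asz and Vempala \cite{LV}. In that context, Zhang \cite[Section 4]{Zha} recently proved a one-dimensional isoperimetric inequality with a concave weight for log-concave laws, in terms of their standard deviation. Our proof begins with localization, as do the proofs of \eqref{eq:BaL} by Bobkov \cite{Bob03} and Klartag \cite{Kla}. Most of the work is on the line. Two different measures of $A$ now enter, so the usual replacement of $A$ by a half-line of equal measure is not available.

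\section{Preliminaries}\label{sec:prelim}

A concave weight is locally Lipschitz and grows at most linearly, so it is integrable against any log-concave probability measure. If $\nu$ has a continuous positive density $w$ on $K$, we define
\[
\per_\nu(A)=\inf\ \liminf_{j\to\infty}\int_K|\nabla f_j|\dd\nu ,
\]
where the infimum runs over sequences of smooth functions $f_j:K\to[0,1]$ converging to $\oo_A$ almost everywhere. By standard arguments (see \cite[Chapter 3]{AFP}), this equals $\int_{K\cap\partial^*A}w\dd\HH^{n-1}$ if $A$ has locally finite perimeter in $K$, and is infinite otherwise. On an open interval, a set of finite $\nu$-perimeter agrees almost everywhere with a locally finite union of intervals. We then write $\partial A$ for the set of interior points where $\oo_A$ jumps, so that $\per_\nu(A)=\sum_{x\in\partial A}w(x)$.

\subsection*{Localization}
We use the following case of Klartag's theorem \cite[Theorem 1.2]{Kla}. For $n=1$ it is trivial.

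\begin{theorem}[Needle decomposition]\label{thm:needles}
Let $K\subseteq\RR^n$ be open and convex, and let $h:K\to\RR$ satisfy $\int_K(1+|x|)|h|\dd x<\infty$ and $\int_Kh\dd x=0$. Then Lebesgue measure on $K$ is a mixture $\int m_\omega\dd\pi(\omega)$ with the following properties for $\pi$-almost every $\omega$. First, $\int h\dd m_\omega=0$. Second, $m_\omega$ is either carried by one point, or has a smooth positive log-concave density on an open interval of a line.
\end{theorem}

\subsection*{One-dimensional facts}
Suppose that two densities on an interval have equal mass, and that the first minus the second is non-negative up to some point and non-positive after it. Then the first moment of the first density is at most that of the second. We refer to this as \emph{single crossing}.

If $\rho$ is a log-concave probability density with distribution function $F$, then $\rho\circ F^{-1}$ is concave on $(0,1)$. Hence
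\begin{equation}\label{eq:sup}
\rho(x)\ge\|\rho\|_\infty\min\{F(x),1-F(x)\}.
\end{equation}

The profile $I$ is concave and symmetric about $1/2$, the ratio $t/I(t)$ increases, and $I'(\Psi(z))=z$. The hazard rate $\lambda=\varphi/\Psi$ satisfies
\begin{equation}\label{eq:hazard}
\lambda'(x)=\lambda(x)(\lambda(x)-x),\qquad
\int_s^\infty(x-\ell)\varphi(x)\dd x=\Psi(s)(\lambda(s)-\ell).
\end{equation}
The number $\lambda(x)-x$ is the mean of the probability density proportional to $e^{-xy-y^2/2}$ on $\{y>0\}$. It is therefore positive and decreasing in $x$, and asymptotic to $1/x$ as $x\to+\infty$.

\section{Reduction to truncated Gaussians}\label{sec:reduction}

In this section we prove Theorem \ref{thm:reduction}. We fix $a,p,q$ and assume throughout that \eqref{eq:pq} holds for the models with $\mu(A)=a$.

A \emph{configuration} consists of a bounded open interval $J$, a function $\rho:J\to(0,\infty)$ with $\rho/\varphi$ log-concave, a concave weight $g$ on $J$, and a finite union of intervals $A\subset J$, subject to the \emph{balance condition}
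\[
\int_J(\oo_A-a)\rho=0 .
\]
To a configuration we attach the number and the function
\[
D=\sum_{x\in\partial A}g(x)\rho(x)-p\int_Ag\rho-q\int_{J\setminus A}g\rho,
\qquad
H(x)=\int_{J\cap(-\infty,x)}(\oo_A-a)\rho .
\]
The goal is to show that $D\ge0$. We may translate or reflect a configuration, and multiply $\rho$ or $g$ by a positive constant. We may also replace $A$ by its complement and $(a,p,q)$ by $(1-a,q,p)$, because the family of models is closed under complements.

\begin{lemma}\label{lem:two}
If $\partial A$ has at most two points, then $D\ge0$.
\end{lemma}

\begin{proof}
If there are two points, then $H$ has opposite signs at them and so vanishes between them. Cutting $J$ at this zero gives two configurations with one boundary point each, and $D$ is additive. We may therefore assume that
\[
J=(-L,R),\qquad A=(0,R),\qquad\rho(0)=g(0)=1,
\]
and we are still free to choose the orientation. Extend $\rho$ by zero, and put
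\[
u=\int_0^R\rho,\qquad w=\int_{-L}^0\rho,\qquad
U=\int_0^Rx\rho,\qquad W=\int_{-L}^0|x|\rho .
\]

We first construct a model with the same $u$ and $w$. Choose $s$ such that $\rho_0(x)=\varphi(x+s)/\varphi(s)$ satisfies $\int_0^\infty\rho_0=u$. The ratio $\rho/\rho_0$ is log-concave and equals $1$ at the origin. If it exceeded $1$ at a negative point, it would be less than $1$ on all of $(0,\infty)$, contrary to the choice of $s$. Thus $\rho\le\rho_0$ on $(-\infty,0)$, and $\int_{-L_0}^0\rho_0=w$ for some $L_0\in(0,L]$.

Let $U_0=\int_0^\infty x\rho_0$ and $W_0=\int_{-L_0}^0|x|\rho_0$. We claim that
\begin{equation}\label{eq:moments}
U\le U_0,\qquad W\ge W_0,\qquad \frac WL\le\frac{W_0}{L_0}.
\end{equation}
All three follow by single crossing. For the first, the set $\{x\ge0:\rho\ge\rho_0\}$ is an interval containing $0$. For the second, use $\rho\le\rho_0$ on $(-L_0,0)$. For the third, compare $L\rho(-Lt)$ and $L_0\rho_0(-L_0t)$ on $0\le t<1$. Both have mass $w$. Since $L\ge L_0$, their ratio is log-concave and is at least $1$ at $t=0$.

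The assumption \eqref{eq:pq} for the model with $\ell=s-L_0$ and the set $(s,\infty)$ reads
\begin{equation}\label{eq:end1}
pu+qw+\frac{pU_0-qW_0}{L_0}\le1 .
\end{equation}
Next, divide \eqref{eq:pq} for the models by $|\ell|$ and let $\ell\to-\infty$. This gives $pa+q(1-a)\le I(a)$. Since $\Psi(s)\le a$, we have $u=\Psi(s)/I(\Psi(s))\le a/I(a)$. As $u+w=u/a$, it follows that
\begin{equation}\label{eq:end0}
pu+qw=(u+w)\bigl(pa+q(1-a)\bigr)\le1 .
\end{equation}

Let $M=p\int_Ag\rho+q\int_{J\setminus A}g\rho$. We must show that $M\le1$, which is clear if $p,q\le0$.

If $p,q\ge0$, take a supporting line $g\le1+cx$, and choose the orientation so that $c\ge0$. Positivity of $g$ forces $c\le1/L\le1/L_0$. By \eqref{eq:moments},
\[
M\le pu+qw+c\,(pU_0-qW_0),
\]
and this is at most $1$ by a convex combination of \eqref{eq:end1} and \eqref{eq:end0}.

If the coefficients have opposite signs, choose the orientation so that $p>0>q$. By concavity and positivity, $g\le1+x/L$ on $(0,R)$ and $g\ge1+x/L$ on $(-L,0)$. Hence \eqref{eq:moments} and \eqref{eq:end1} give
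\[
M\le pu+qw+\frac{pU-qW}{L}\le pu+qw+\frac{pU_0-qW_0}{L_0}\le1 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:gaussian}
If $\rho/\varphi$ is log-affine and $g$ is non-decreasing, then $D\ge0$.
\end{lemma}

\begin{proof}
After a translation and a normalization, $\rho=\varphi$ on $J=(l,r)$. The weight $g$ is a positive mixture of the constant $1$ and the functions $\min\{x-l,m\}$ with $m>0$. Since $D$ is linear in $g$ and the balance condition does not involve $g$, we may assume that $g$ is one of these functions.

Minimize $D$ over the balanced sets with no more boundary points than $A$. A minimizer exists, because the boundary sum can only drop when points merge or reach an end of $J$. Suppose that it has boundary points $x_1<\dots<x_k$ with $k\ge2$. We show that $k=2$, and then Lemma \ref{lem:two} finishes the proof.

Put $\e_i=1$ if the set lies to the right of $x_i$ and $\e_i=-1$ otherwise; these signs alternate. Put $t_i=\Phi(x_i)$ and $\zeta=p-q$. Under small displacements of the points, the balance condition says that $\sum\e_it_i$ is constant, and
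\[
D=\text{const}+\sum_{i=1}^kE_{\e_i}(t_i),\qquad
E_\e(\Phi(x))=g(x)\varphi(x)+\e\zeta\int_l^xg\varphi .
\]
Away from the corner of $g$, if there is one, we have at $t=\Phi(x)$
\[
E_\e'(t)=g'(x)+g(x)(\e\zeta-x),\qquad
\varphi(x)E_\e''(t)=g'(x)(\e\zeta-x)-g(x).
\]
Thus $E_\e''\ge0$ exactly when $g'(x)=1$ and $\e\zeta-x\ge x-l$. These conditions describe an interval, possibly empty. On this interval,
\begin{equation}\label{eq:convex-part}
E_\e'=1+(x-l)(\e\zeta-x)\quad\text{is positive and strictly increasing.}
\end{equation}

For $i\ne j$, the variation $(t_i,t_j)\mapsto(t_i+\e_i\eta,\,t_j-\e_j\eta)$ preserves the balance. No $x_i$ is the corner of $g$, since otherwise the derivative of $D$ in $\eta$ would jump downwards at the minimum $\eta=0$. The first and second order conditions now give a number $\kappa$ such that
\[
E_{\e_i}'(t_i)=\e_i\kappa\quad\text{for all }i,\qquad
E_{\e_i}''(t_i)+E_{\e_j}''(t_j)\ge0\quad\text{for }i\ne j.
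\]
Both signs occur, so we can pick $i$ with $\e_i\kappa\le0$. By \eqref{eq:convex-part}, $E_{\e_i}''(t_i)<0$. Therefore $E_{\e_j}''(t_j)>0$ for every $j\ne i$, and \eqref{eq:convex-part} gives $\e_j\kappa>0$. So all the points with $j\ne i$ have the same sign $\e$ and the same value of $E_\e'$, and lie in an interval where $E_\e'$ is injective. There is thus only one of them.
\end{proof}

The next step adapts the extreme point argument of Fradelizi and Gu\'edon \cite{FG}. We give the details because $D$ involves point values of the density.

\begin{lemma}\label{lem:monotone}
If $g$ is non-decreasing, then $D\ge0$.
\end{lemma}

\begin{proof}
Fix $J$, $g$ and $A$. Let $\mathcal C$ be the set of balanced probability densities $\rho$ which are positive on an open subinterval of $J$, vanish elsewhere, and have $\rho/\varphi$ log-concave. Regard $D$ as a linear functional of $\rho$, and suppose that it takes a negative value on $\mathcal C$.

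We first check that the densities with $D\le0$ are uniformly bounded. Their values on $\partial A$ are uniformly bounded, because $g$ is bounded on $J$ and positive on $\partial A$. The set $\partial A$ divides $J$ into intervals of mass at most $\max\{a,1-a\}$. Consider one whose closure contains the median. It has an endpoint $x\in\partial A$ with $\min\{F(x),1-F(x)\}\ge\frac12\min\{a,1-a\}$, so \eqref{eq:sup} bounds $\|\rho\|_\infty$.

By Helly's selection theorem, any sequence of such densities has a subsequence converging pointwise, and hence in $L^2$. The limit belongs to $\mathcal C$ once it is set to zero at the ends of its support, and this change does not increase $D$. Consequently the minimizers of $D$ on $\mathcal C$ form a non-empty compact subset of $L^2$. Choose a minimizer $\rho$ of maximal $L^2$ norm. By strict convexity of the norm, $\rho$ is not a proper convex combination of two distinct members of $\mathcal C$.

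Pick $y$ with $H(y)\ne0$; then $\rho(y)>0$. For $\theta\in\RR$ define
\[
\psi(x)=\frac{\rho(y)}{2\varphi(y)}\,e^{\theta(x-y)}\varphi(x),\qquad
\rho_1=\min\{\rho,\psi\},\qquad\rho_2=(\rho-\psi)_+ .
\]
Then $\rho=\rho_1+\rho_2$, and $\rho_1/\varphi$ is log-concave. So is $\rho_2/\varphi$, because $t\mapsto\log(e^t-1)$ is concave and increasing for $t>0$. The integral $\int(\oo_A-a)\rho_1$ tends to $H(y)$ as $\theta\to-\infty$ and to $-H(y)$ as $\theta\to+\infty$. For some $\theta$, therefore, both $\rho_1$ and $\rho_2$ are balanced.

By the choice of $\rho$, they are then proportional to $\rho$. Evaluating at $y$ gives $\rho_1=\rho/2$, so $\rho=2\psi$ wherever $\rho>0$. Lemma \ref{lem:gaussian} yields $D\ge0$, a contradiction.
\end{proof}

To remove the monotonicity, we use the fact that $D$ depends on $\rho$ and $g$ only through their product.

\begin{proposition}\label{prop:line}
Every configuration satisfies $D\ge0$. The same holds if $J$ is allowed to be unbounded and $\partial A$ is only locally finite in $J$.
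\end{proposition}

\begin{proof}
Consider first a configuration in which $g$ is positive and Lipschitz on $\overline J$, and $H$ has constant sign on $J$. Passing to the complement if necessary, we may assume that
\[
\int_J(\oo_A-a)g\rho\ge0 .
\]
Reflecting if necessary, we may also assume that $H<0$. Let $y\in\overline J$ be a maximum point of $g$, and factor $g=g_1g_2$ with
\[
g_1(x)=g(\min\{x,y\}),\qquad g_2(x)=\frac{g(\max\{x,y\})}{g(y)} .
\]
Both factors are concave, $g_1$ is non-decreasing and $g_2$ is non-increasing. Since $H$ vanishes at both ends of $J$,
\[
\int_J(\oo_A-a)g_2\rho=-\int_JHg_2'\le0 .
\]
Hence there is $\theta\in[0,1]$ for which $\widetilde\rho=g_1^\theta g_2\rho$ is balanced. The ratio $\widetilde\rho/\varphi$ is log-concave, $\widetilde g=g_1^{1-\theta}$ is a non-decreasing concave weight, and $\widetilde g\widetilde\rho=g\rho$. Lemma \ref{lem:monotone} gives $D\ge0$.

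In general, $H$ tends to zero at both ends of $J$. For $\eta>0$, each component of $\{|H|>\eta\}$ thus has compact closure in $J$. The function $H$ takes the same value at its two endpoints, and stays on one side of this value in between. So each component carries a configuration of the kind just treated. Summing over the components,
\[
\sum_{x\in\partial A}g(x)\rho(x)\ge\int_{\{|H|>\eta\}}(p\oo_A+q\oo_{J\setminus A})\,g\rho .
\]
The zero set of $H$ is countable, as $H$ is strictly monotone on each component of $J\setminus\partial A$. Letting $\eta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reduction}]
Apply Theorem \ref{thm:needles} to $h=(\oo_A-a)e^{-V}$, and put $\mu_\omega=e^{-V}m_\omega$. Since $h$ never vanishes, the one-point needles carry no mass. For almost every other needle, the density $\rho$ of $\mu_\omega$ in arclength is balanced and $\rho/\varphi$ is log-concave. The restriction of $g$ to the needle is a concave weight.

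Let $f_j:K\to[0,1]$ be smooth and converge to $\oo_A$ almost everywhere. For almost every $\omega$ the convergence also holds $\mu_\omega$-almost everywhere, so Proposition \ref{prop:line} gives
\[
\liminf_{j\to\infty}\int g|\nabla f_j|\dd\mu_\omega\ge p\int_Ag\dd\mu_\omega+q\int_{K\setminus A}g\dd\mu_\omega .
\]
Integrate in $\omega$, use Fatou's lemma, and take the infimum over $(f_j)$.
\end{proof}

\section{The isoperimetric inequality with a concave weight}\label{sec:main}

On the models, \eqref{eq:main} turns out to be symmetric in the truncation point and the Gaussian quantile of $a$. It amounts to the following inequality.

\begin{lemma}\label{lem:hazard}
If $\Psi(s)=\Psi(\ell)\Psi(z)$, then
\[
G:=(s-\ell-z)\lambda(s)+z\lambda(\ell)+\ell\lambda(z)-\lambda(\ell)\lambda(z)\ge0 .
\]
\end{lemma}

\begin{proof}
Use the coordinate $t=-\log\Psi(x)\in(0,\infty)$. By \eqref{eq:hazard},
\[
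\frac{\mathrm dx}{\mathrm dt}=\frac1{\lambda(x)},\qquad
\frac{\mathrm d\lambda}{\mathrm dt}=\lambda(x)-x .
\]
So $\lambda$ is an increasing concave function of $t$ which tends to $0$ as $t\to0$. The coordinate of $s$ is the sum of those of $\ell$ and $z$, whence
\begin{equation}\label{eq:subadd}
\lambda(s)\le\lambda(\ell)+\lambda(z).
\end{equation}

Fix $s$, and let the coordinate of $\ell$ increase at unit speed, so that the coordinate of $z$ decreases at unit speed. Write
\[
G=(s-\ell-z)\lambda(s)+\ell z-(\lambda(\ell)-\ell)(\lambda(z)-z).
\]
Then differentiation gives
\begin{align*}
\dot G&=\lambda(s)\left(\frac1{\lambda(z)}-\frac1{\lambda(\ell)}\right)+\frac{\lambda(z)}{\lambda(\ell)}-\frac{\lambda(\ell)}{\lambda(z)}\\
&=\frac{\bigl(\lambda(z)-\lambda(\ell)\bigr)\bigl(\lambda(\ell)+\lambda(z)-\lambda(s)\bigr)}{\lambda(\ell)\lambda(z)} .
\end{align*}
By \eqref{eq:subadd}, $\dot G\ge0$ as long as $\ell\le z$. As $\ell\to-\infty$ we have $s-z=O(\Phi(\ell))$, and so
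\begin{equation}\label{eq:G-limit}
G=(s-z)\lambda(s)-\ell\bigl(\lambda(s)-\lambda(z)\bigr)+\lambda(\ell)\bigl(z-\lambda(z)\bigr)=O(\varphi(\ell))\longrightarrow0 .
\end{equation}
This proves the lemma for $\ell\le z$. The other case follows by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Inequality \eqref{eq:main} is \eqref{eq:pq} with
\[
p=I(a)+(1-a)I'(a),\qquad q=I(a)-aI'(a).
\]
It is unchanged when $A$ is replaced by its complement. By Theorem \ref{thm:reduction}, it suffices to check it for the models with $A=(s,\infty)$.

Write $a=\Psi(s)/\Psi(\ell)=\Psi(z)$. Then $p-q=z$ and $q=\Psi(z)(\lambda(z)-z)$. After multiplication by $\Psi(\ell)$, and in view of \eqref{eq:hazard}, the inequality becomes
\[
(s-\ell)\varphi(s)\ge z\Psi(s)(\lambda(s)-\ell)+\Psi(z)(\lambda(z)-z)\,\Psi(\ell)(\lambda(\ell)-\ell).
\]
The difference of the two sides is $\Psi(s)G$, which is non-negative by Lemma \ref{lem:hazard}.
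\end{proof}

\begin{remark}\label{rem:sharp}
In these models, with $g$ normalized, the two sides of \eqref{eq:tangent} differ by $aG/(\lambda(\ell)-\ell)$, and
\[
b-a=a\,\frac{\lambda(s)-\lambda(\ell)}{\lambda(\ell)-\ell}.
\]
Fix $a$ and let $\ell\to-\infty$. Then $b-a\sim I(a)/|\ell|$, while $G=O(\varphi(\ell))$ as in \eqref{eq:G-limit}. The gap in \eqref{eq:tangent} is thus smaller than any power of $b-a$. The sets $(\ell,s)$ show the same for $b<a$. In particular, $I'(a)$ is the only slope for which a line through $(a,I(a))$ gives a valid lower bound.
\end{remark}

\begin{proof}[Proof of Corollary \ref{cor:profile}]
The formula is Theorem \ref{thm:reduction} with $p=q$. For $a=\Psi(z)\le1/2$ we have $I'(a)=z\ge0$, so \eqref{eq:tangent} gives
\[
\mathcal J(a)\ge I(a)-aI'(a)=a(\lambda(z)-z).
\]
This equals $1/\sqrt{2\pi}$ at $a=1/2$, where Gaussian half-spaces attain it. As $a\to0$ it is asymptotic to $a/\sqrt{2\log(1/a)}$.

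For the matching upper bound, take $\ell=-R$, $s=-R+R^{-2}$ and $A=(\ell,s)$, and let $R\to\infty$. The measure $a$ of $A$ depends continuously on $R$, and $a\sim R^{-2}\varphi(R)$. Hence $R\sim\sqrt{2\log(1/a)}$. The ratio in the formula for $\mathcal J$ is asymptotic to $R^{-3}\varphi(R)\sim a/R$.
\end{proof}

\begin{remark}
Klartag's theorem also applies to a geodesically convex Riemannian manifold carrying a smooth probability density $e^{-V}$ with finite first moment and $\mathrm{Ric}+\nabla^2V\succeq1$. Its needles are geodesics with strongly log-concave densities. Theorems \ref{thm:main} and \ref{thm:reduction} therefore hold in that setting with the same proof, for positive continuous integrable weights which are concave along geodesics.
\end{remark}

\section{Functional form, deficits and martingales}\label{sec:consequences}

\begin{proof}[Proof of Corollary \ref{cor:bobkov}]
We use the subgraph argument of \cite{Bob97}. We may assume that the left-hand side is finite. Replacing $f$ by $\eta+(1-2\eta)f$ and letting $\eta\to0$, we may also assume that $h=\Phi^{-1}\circ f$ is locally Lipschitz.

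Apply Theorem \ref{thm:main} on $K\times\RR$ to the product of $\mu$ with the standard Gaussian, the weight $g(x)$, and the set $A=\{(x,y):y<h(x)\}$. This set has measure $a$, weighted measure $\int gf\dd\mu$, and weighted perimeter
\[
\int g\,\varphi(h)\sqrt{1+|\nabla h|^2}\dd\mu=\int g\sqrt{I(f)^2+|\nabla f|^2}\dd\mu .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:deficit}]
Assume that $\per_\nu(A)<\infty$. The concave function $g=\log h\ge0$ is either identically zero or positive on $K$, and only the second case needs an argument. The measures $\mu_t=e^{tg}\mu$, $0\le t\le1$, are finite and, once normalized, strongly log-concave. Put $a_t=\mu_t(A)/\mu_t(K)$.

Since $ge^{tg}\le h/(1-t)$, we may differentiate under the integral signs for $t<1$. This gives
\[
\frac{\mathrm d}{\mathrm dt}\delta_{\mu_t}(A)=\per_{g\mu_t}(A)-\int g\,\bigl[I(a_t)+I'(a_t)(\oo_A-a_t)\bigr]\dd\mu_t ,
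\]
which is non-negative by Theorem \ref{thm:main}. Finally, $\delta_{\mu_t}(A)$ is continuous on $[0,1]$ by dominated convergence.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:martingale}]
For $\phi\in C(\overline K)$, let $\widehat\phi$ be the infimum of the affine majorants of $\phi$. The functional $\Theta(\phi)=\int\widehat\phi\dd\sigma$ is sublinear. If $\psi\in C(\overline K)$ is non-negative, then $\widehat\psi$ is zero or a concave weight on $K$. So Theorem \ref{thm:main} gives
\[
\Theta(\psi)\ge\int\widehat\psi\dd\tau\ge\int\psi\dd\tau .
\]
It follows that
\[
\Theta_1(\phi)=\inf_{\psi\ge0}\left\{\Theta(\phi+\psi)-\int\psi\dd\tau\right\}
\]
is at least $-\Theta(-\phi)$, and is a finite sublinear functional. By the Hahn--Banach theorem it dominates a linear functional $\sigma'$.

For $\psi\ge0$ we have $\sigma'(-\psi)\le-\int\psi\dd\tau$, so $\sigma'$ is a measure and $\sigma'\ge\tau$. Also $\sigma'\le\Theta$, so $\int\phi\dd\sigma'\le\int\phi\dd\sigma$ for every continuous concave $\phi$. By Strassen's theorem \cite{Str}, two measures on a compact convex set which are ordered in this way are related by a barycenter-preserving Markov kernel. That is, $\sigma'=\int k_x\dd\sigma(x)$.
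\end{proof}

\section{A generalized log-Sobolev inequality with a concave weight}\label{sec:lsi}

The argument is Cordero-Erausquin's transport proof \cite{CE}, carried out on needles. The weight produces one extra term, and concavity turns it into the term $f-1$ on the left-hand side.

\begin{proof}[Proof of Theorem \ref{thm:lsi}]
Both integrands are non-negative. Exhaust $K$ by bounded convex domains with closure in $K$, and renormalize $\mu$ and $f$ on each of them. By Fatou's lemma, it is enough to treat a bounded domain. There we apply Theorem \ref{thm:needles} to $(f-1)e^{-V}$.

One-point needles lie in $\{f=1\}$, where the left integrand vanishes. On any other needle, the density of $e^{-V}m_\omega$ is $\rho=e^{-U}$, where $U$ is $C^1$ and $U-V$ is convex. Let $H$ be the primitive of $(f-1)\rho$ that vanishes at the ends of the needle. Then $f=1$ almost everywhere on $\{H=0\}$. Considering the components of $\{|H|>\eta\}$ and letting $\eta\to0$, we are reduced to a compact subinterval $[l,r]$ with $\int_l^rf\rho=\int_l^r\rho$.

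Let $S$ be the increasing $C^1$ bijection of $[l,r]$ with $\rho(S)S'=f\rho$, and put
\[
\theta=S-x,\qquad B=V(S)-V(x)-V'(x)\theta .
\]
Convexity of $U-V$ and the bound $\log S'\le\theta'$ give
\[
\log f=U(x)-U(S)+\log S'\le\theta'-U'\theta-B .
\]
Multiply by $gf\rho$ and integrate by parts, using $\theta(l)=\theta(r)=0$:
\[
\int_l^rgf\log f\,\rho\le\int_l^rgf\left(-\frac{f'}f\theta-B\right)\rho-\int_l^rg'\theta f\rho .
\]
The bracket is at most $C_V(x,\nabla f/f)$, by the choice $y=S(x)$ in the definition of $C_V$. Concavity gives $-g'\theta\le g-g\circ S$. Since $S$ pushes $f\rho$ forward to $\rho$,
\[
-\int_l^rg'\theta f\rho\le\int_l^r(g-g\circ S)f\rho=\int_l^rg(f-1)\rho .
\]
This proves the first inequality. If $V-|x|^2/2$ is convex, then $C_V(x,\xi)\le|\xi|^2/2$, and \eqref{eq:lsi} follows.
\end{proof}

\section{The role of concavity}\label{sec:concavity}

\begin{remark}[Concavity is necessary]
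By scaling, Theorem \ref{thm:main} shows that
\[
\per_{g\mu}(A)\ge\sqrt{\frac c{2\pi}}\int g\dd\mu
\]
whenever $V-c|x|^2/2$ is convex and $\mu(A)=1/2$. Conversely, suppose that a positive $g\in C^2(K)$ satisfies this for all $c>0$, all such measures on open convex subsets of $K$, and all such sets. Then $g$ is concave.

Indeed, fix $x_0\in K$ and a unit vector $v$. Condition the Gaussian $N(x_0,c^{-1}\mathrm{Id})$ on a small cube centered at $x_0$ with an edge parallel to $v$, and let $A$ be the half of the cube where $\langle x-x_0,v\rangle>0$. As $c\to\infty$,
\[
\sqrt{\frac{2\pi}c}\,\per_{g\mu}(A)-\int g\dd\mu=-\frac{\partial_v^2g(x_0)}{2c}+o\!\left(\frac1c\right),
\]
so $\partial_v^2g(x_0)\le0$.
\end{remark}

\begin{remark}[Powers of concave weights]
Theorem \ref{thm:main} fails for the weight $x^\beta$ under $\gamma_0$, for every $\beta>1$. The set $(0,s)$ has weighted perimeter of order $s^\beta$ as $s\to0$, whereas the right-hand side of \eqref{eq:main} is at least of order $s/\sqrt{\log(1/s)}$. In particular, log-concavity of the weight is not sufficient.
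\end{remark}

\begin{remark}[The Bochner condition is not sufficient]
By \cite[Remark 5.2]{CLR}, the condition $\nabla^2V-\nabla^2g/g\succeq\mathrm{Id}$ implies $\int gf^2\dd\mu\le\int g|\nabla f|^2\dd\mu$ for $\mu$-centered $f$. On $K=\RR$, this condition holds for
\[
\mathrm d\mu=\pi^{-1/2}e^{-x^2}\dd x,\qquad g(x)=e^x .
\]
For $A=(-\infty,-s)$, however, $\per_{g\mu}(A)=\pi^{-1/2}e^{-s^2-s}$. The right-hand side of \eqref{eq:main} is at least $(I(a)-aI'(a))\int g\dd\mu$, which is of order $s^{-2}e^{-s^2}$. So \eqref{eq:main} fails for large $s$.

Likewise, for $f=e^{-sx-s^2/4}$ the right-hand side of \eqref{eq:lsi} equals $\frac12s^2e^{1/4-s/2}$, which tends to $0$. Since $f\to0$ pointwise, the left-hand side has lower limit at least $\int g\dd\mu$ by Fatou's lemma. Thus extra convexity of $V$ can pay for convexity of $g$ in the quadratic inequality, but the same trade fails for entropy and for perimeter.
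\end{remark}

\end{document}
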